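# A Short Proof of the Error Bound for Any-m Feasible Arm Identification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the fixed-budget guarantee that Katz-Samuels and Bagherjeiran state for MD-APT-ANY, an algorithm that looks for $m$ sub-Gaussian arms with means in a bounded polyhedron. The proof uses one concentration event and one count of pulls, and never determines when the algorithm stops. Under the original budget condition, with samples kept between rounds, it recovers the stated bound and its numerical constant. The printed statement needs two repairs. When the feasibility margin lies between two and four times the tolerance, we require the algorithm's last, unspecified choice to favor the arms with the largest empirical margins. When the tolerance is close to the assumed bound on half the diameter, we round a logarithm up. Counterexamples show that neither repair can simply be dropped.

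## 1 INTRODUCTION

In a pure exploration bandit problem, an agent spends a sampling budget and is then judged only on its final answer. When observations are vectors, a natural task is to find $m$ arms whose means satisfy given linear constraints. Katz-Samuels and Bagherjeiran [4] call this *any-m feasible arm identification*. Their algorithm, MD-APT-ANY, runs a thresholding rule in rounds and halves its tolerance from one round to the next. Their Theorem 1 bounds its error probability in terms of a complexity that stays moderate even when many arms lie on the boundary.

The proof is omitted from [4], and we know of no published one. Our point of comparison is therefore the route outlined there: use the analysis of the subroutine MD-APT [5], and locate the round whose tolerance is small enough to certify $m$ arms. We need neither step. Two observations replace them.

1. If one arm is undersampled, its index stays low. This caps the number of pulls of every arm, and the caps add up to less than the length of a round.
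2. Sample counts never decrease, and the stopping test returns the empirically best arms. Once the estimates are accurate enough, it does not matter when the test succeeds.

The argument needs no net of the sphere, no union bound over rounds, and no geometry beyond one Lipschitz function. Its only outside tools are Jensen's and Doob's inequalities.

Read literally, the theorem of [4] is false, for the two reasons mentioned in the abstract. Section 4 states the repaired theorem, Section 5 proves it, and Section 6 gives the counterexamples.

## 2 RELATED WORK

The sampling rule descends from APT, introduced by Locatelli et al. [7] for scalar arms. Their proof establishes concentration uniformly in time by peeling. It then selects a heavily sampled arm and compares indices at that arm's last pull. Katz-Samuels and Scott [5] extend the rule and its guarantee to vector-valued arms and polyhedra. We keep the peeling and the comparison of indices, but assume no result from either paper.

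Ouhamma et al. [8] analyze scalar index rules by bounding the number of pulls needed for all indices to pass a level. Our count is a deterministic version of that idea, adapted to changing tolerances. Jourdan et al. [3] study the search for one good scalar arm, with a different algorithm.

The concentration argument uses known devices. Passing from moments to a moment generating function is standard [9], and sharp constants for centered variables appear in [6]. We control the Euclidean norm by averaging over a Gaussian vector, as Hsu et al. [2] do. The signed distance used below already appears in [4], in the heuristic MD-APT-ANY-F.

## 3 SETUP

Write $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. There are $K$ arms. Arm $i$ produces i.i.d. vectors in $\mathbb R^D$ with mean $\mu_i$, and $\widehat\mu_{i,n}$ is the average of the first $n$ of them. The arms are $R$-sub-Gaussian in the sense of [4]: every sample $X$ satisfies
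$$\mathbb E\exp\big(\langle v,X\rangle^2/R^2\big)\le 2\qquad\text{for all unit vectors } v.$$

The polyhedron $P=\{x:\langle a_j,x\rangle\le b_j,\ j\in[M]\}$ has unit normals $a_j$, positive volume, and diameter at most $2B$. Arm $i$ is *feasible* if $\mu_i\in P$. Define the signed distance
$$s(x)=\operatorname{dist}(x,P^c)-\operatorname{dist}(x,P).$$
Then $|s(x)|=\operatorname{dist}(x,\partial P)$, and $s(x)\ge0$ exactly when $x\in P$. On $P$ we have $s(x)=\min_j(b_j-\langle a_j,x\rangle)\le B$, the radius of the largest ball about $x$ inside $P$.

The function $s$ is 1-Lipschitz. For two points on the same side of $\partial P$, this is the usual property of a distance function. For points $x,y$ on opposite sides, the segment between them meets $\partial P$, so $|s(x)|+|s(y)|\le\|x-y\|$.

Put $s_i=s(\mu_i)$ and $\Delta_i=|s_i|$. Let $\Gamma$ be the $m$th largest $s_i$ if at least $m$ arms are feasible, and let $\Gamma=0$ otherwise. For a tolerance $0<\epsilon<B$, set
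$$\gamma=\max(\Gamma,\epsilon),\qquad H=\sum_{i\in[K]}(\Delta_i+\gamma)^{-2},\qquad L=\lceil\log_2(B/\epsilon)\rceil,\qquad \epsilon_r=B/2^r.$$
In [4], $\Gamma$ and $H$ are written $\Gamma_m$ and $H_m^{(\epsilon)}$, or $H_m$. Note that $\Gamma\le B$ and $\epsilon/2<\epsilon_L\le\epsilon$.

## 4 ALGORITHM

**The Algorithm.** At any moment, let $T_i$ be the number of pulls of arm $i$ so far, and let $\widehat s_i=s(\widehat\mu_{i,T_i})$. In this notation, Algorithms 1 and 2 of [4] combine as follows.

> **MD-APT-ANY**, with budget $T$.
>
> 1. Pull each arm once. These pulls belong to round 1.
> 2. For $r=1,\dots,L$:
>    - *Index pulls.* Until $\lceil rT/L\rceil$ pulls have been made in total, pull an arm minimizing the index $(|\widehat s_i|+\epsilon_r)\sqrt{T_i}$.
>    - *Test.* If at least $m$ arms have $\widehat s_i\ge2\epsilon_r$, return the $m$ arms with the largest $\widehat s_i$ and stop.
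> 3. *Fallback.* Let $C=\{i:\widehat s_i\ge-\epsilon\}$. Return $\min(m,|C|)$ members of $C$.

Ties are broken arbitrarily. Line 4 of Algorithm 2 in [4] prints $\lceil\log_2B\rceil$ in place of $L$. We follow the round endpoints $rT/L$ defined in its line 2, and round them up to integers. Section 6.2 covers implementations that reinitialize the subroutine in each round.

The fallback of [4] does not say which members of $C$ to return. We call it *ranked* if it returns those with the largest $\widehat s_i$.

**Theorem 1.** *Let $0<\epsilon<B$ and $T\ge2KL$. If $2\epsilon<\Gamma<4\epsilon$, assume that the fallback is ranked; otherwise it may be arbitrary. With probability at least*
$$1-4K5^D\log(T)\exp\left(-\frac{T}{1250\,LHR^2}\right),$$
*the output $\widehat S$ of MD-APT-ANY satisfies the following.*

1. *If $\epsilon<\Gamma/2$, then $\widehat S$ consists of $m$ feasible arms.*
2. *Otherwise, $\min(m,|\{i:\mu_i\in P\}|)\le|\widehat S|\le m$, and $\operatorname{dist}(\mu_i,P)\le2\epsilon$ for every $i\in\widehat S$.*

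A ranked fallback is permitted by [4] and needs no knowledge of $\Gamma$. With it, the theorem holds for every value of $\Gamma$.

**Comparison with the original bound.** With $\ell=\log_2(B/\epsilon)$, the failure probability stated in [4] is
$$c\,\ell\log(T)K5^D\exp\left(-\frac{T}{2592\,\ell HR^2}\right)\tag{1}$$
for a universal constant $c$. If $\epsilon\le B/\sqrt2$, then $\ell\ge1/2$ and $L\le2\ell$. Since $2\cdot1250\le2592$, Theorem 1 gives (1) with $c=8$. If $B/\sqrt2<\epsilon<B$, it gives (1) with $\ell$ rounded up to $L=1$.

**Intuition for the proof.** A round with tolerance of order $\Gamma$ collects enough samples to rank $m$ feasible arms above all infeasible ones. Later rounds may spend their budget badly, but they cannot take those samples away. Earlier rounds give coarser estimates, and their test is correspondingly stricter. Lemma 2 expresses both facts in one inequality.

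## 5 PROOF OF THEOREM 1

Set $a=\sqrt{T/(200LH)}$, and define the event
$$\mathcal E=\big\{\|\widehat\mu_{i,n}-\mu_i\|\le a/\sqrt n\ \text{ for all } i\in[K],\ n\in[T]\big\}.$$

### 5.1 Concentration

**Lemma 1.** $\ \mathbb P(\mathcal E^c)\le4K5^D\log(T)\exp\big(-4a^2/(25R^2)\big)$.

*Proof.* By scaling, take $R=1$. Let $Y$ be the projection of a sample on a unit vector. From $\mathbb Ee^{Y^2}\le2$ we get $\mathbb EY^{2k}\le k!$. Since $(2k)!\ge2^k(k!)^2$, the power series of $\cosh$ gives $\mathbb E\cosh(\lambda Y)\le e^{\lambda^2/2}$. By Jensen's inequality and the AM–GM inequality,
$$\mathbb Ee^{\lambda(Y-\mathbb EY)}\le\mathbb Ee^{\lambda Y}\,\mathbb Ee^{-\lambda Y}\le\big(\mathbb E\cosh(\lambda Y)\big)^2\le e^{\lambda^2}.$$
Hence, for a fixed arm $i$, the martingale $W_n=n(\widehat\mu_{i,n}-\mu_i)$ satisfies $\mathbb Ee^{\langle v,W_n\rangle}\le e^{n\|v\|^2}$ for all $v\in\mathbb R^D$.

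Fix $u\ge1$, and put $N=\lfloor3u/2\rfloor$ and $\theta=4/(25u)$, so that $4\theta N\le24/25$. For an independent standard Gaussian vector $g$,
$$\mathbb Ee^{\theta\|W_N\|^2}=\mathbb Ee^{\sqrt{2\theta}\langle g,W_N\rangle}\le\mathbb Ee^{2\theta N\|g\|^2}=(1-4\theta N)^{-D/2}\le5^D.$$
Doob's maximal inequality for the nonnegative submartingale $e^{\theta\|W_n\|^2}$ now gives
$$\mathbb P\big(\exists\, n\in[u,3u/2]:\ \|W_n\|>a\sqrt n\big)\le5^De^{-\theta a^2u}=5^De^{-4a^2/25}.$$
As $T\ge2$, we can cover $[1,T]$ by $\lceil\log_{3/2}T\rceil\le4\log T$ such intervals. Sum over the intervals and the arms. ∎

For our choice of $a$, this is the failure probability in Theorem 1. The rest of the proof is deterministic.

### 5.2 Counting Pulls

**Lemma 2.** *On $\mathcal E$, at the end of any round $r$ that is run, every arm $i$ satisfies*
$$|\widehat s_i-s_i|\le\frac{\Delta_i+\rho}{3},\qquad\text{where }\rho=\max(\epsilon_r,\Gamma/2).$$

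*Proof.* Every round contains at least $T/L-K\ge T/(2L)$ index pulls.

Let $N$ be the number of samples of arm $i$ at the end of round $r$. Since $s$ is 1-Lipschitz, $|\widehat s_i-s_i|\le a/\sqrt N$. It therefore suffices to rule out
$$(\Delta_i+\rho)\sqrt N<3a.\tag{2}$$

Suppose (2) holds. Because $\epsilon_r\le\rho\le\epsilon_1$, some round $q\le r$ has tolerance $\epsilon_q=\kappa\rho$ with $1\le\kappa\le2$. During round $q$, the index of any arm $j$ with $n$ samples is within $a$ of $(\Delta_j+\kappa\rho)\sqrt n$. By (2), the index of arm $i$ stays below $3\kappa a+a$ throughout that round.

Now let an index pull in round $q$ select an arm $j$ that has $n\ge1$ samples. Its index is at most that of arm $i$. Using $\kappa\le2$ and $\gamma\le2\rho$, we obtain
$$\frac\kappa2(\Delta_j+\gamma)\sqrt n\ \le\ (\Delta_j+\kappa\rho)\sqrt n\ <\ 3\kappa a+2a\ \le\ 5\kappa a.$$
Thus $n<100a^2(\Delta_j+\gamma)^{-2}$. Each pair $(j,n)$ occurs at most once, so round $q$ contains fewer than $100a^2H=T/(2L)$ index pulls. This is a contradiction. ∎

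### 5.3 The Output

Assume $\mathcal E$, and apply Lemma 2 to the last round $r$ that is run. It gives
$$\widehat s_i\ge\frac{2\Delta_i-\rho}{3}\quad\text{for feasible } i,\qquad\qquad \widehat s_i\le\frac{\rho-2\Delta_i}{3}\quad\text{for infeasible } i.\tag{3}$$
We use two consequences.

- **(a)** Every arm with $\widehat s_i\ge\rho$ is feasible.
- **(b)** If $\rho=\Gamma/2$, then at least $m$ arms have $\widehat s_i\ge\rho$. Indeed, $\Gamma>0$ in this case, so $m$ feasible arms have $\Delta_i\ge\Gamma=2\rho$.

*The test succeeds.* The $m$ returned arms all have $\widehat s_i\ge\rho$. This follows from the test itself if $\rho=\epsilon_r$, and from (b) if $\rho=\Gamma/2$. By (a) they are feasible, so both conclusions of the theorem hold.

*The fallback is reached and $\Gamma\le2\epsilon$.* Here $r=L$, so $\rho\le\epsilon$. By (3), every feasible arm lies in $C$. Also by (3), an infeasible arm in $C$ satisfies $-\epsilon\le(\epsilon-2\Delta_i)/3$, that is, $\Delta_i\le2\epsilon$. Conclusion 2 follows for any choice from $C$.

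*The fallback is reached and $\Gamma>2\epsilon$.* Here $\rho=\Gamma/2$, and by (b) at least $m$ arms have $\widehat s_i\ge\Gamma/2$. The last test failed, so $\Gamma/2<2\epsilon_L\le2\epsilon$. Hence $2\epsilon<\Gamma<4\epsilon$, and the fallback is ranked. It returns $m$ arms with $\widehat s_i\ge\rho$, and these are feasible by (a). This is conclusion 1, and Theorem 1 is proved. ∎

## 6 EXAMPLES AND VARIANTS

Nothing in this section is used in the proof above.

### 6.1 Counterexamples to the Printed Statement

Both examples take $D=m=B=1$, $P=[-1,1]$ and $R=2$.

**An arbitrary fallback.** Let $K=2$ and $\epsilon=1/4$, so that $L=2$, and let $T\ge8$ be even. Arm 1 takes the values $\mu_1\pm1/4$ with equal probability, where $\mu_1=1/2-1/(8T)$. Arm 2 always returns $9/8$ and is infeasible. Then $\Gamma=1/2+1/(8T)>2\epsilon$ and $H\le8$, so (1) is exponentially small in $T$.

The first $T$ partial sums of the random signs of arm 1 are all positive with probability $2^{-T-1}\binom{T}{T/2}$ [1, Chapter III]. This probability is of order $T^{-1/2}$. On that event, $1/2<\widehat\mu_{1,n}<3/4$ for all $n\le T$. Hence $\widehat s_1<1/2$ at all times, and both tests fail. Since $\widehat s_2=-1/8\ge-\epsilon$, a fallback that prefers arm 2 returns it. For large $T$, conclusion 1 therefore fails with probability larger than (1), whatever the constant $c$.

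**An unrounded logarithm.** Take a single standard Gaussian arm, $T=2$, and $1/2<\epsilon<1$. Conclusion 2 requires a nonempty output. The output is empty whenever $|\widehat\mu_{1,2}|>2$, an event whose positive probability does not depend on $\epsilon$. Yet (1) tends to zero as $\epsilon\uparrow1$.

### 6.2 Variants

**An arbitrary fallback when $2\epsilon<\Gamma<4\epsilon$.** Conclusion 1 still holds if the constant 1250 is replaced by $50(k+2)^2$, where $k=3\Gamma/(2\Gamma-4\epsilon)>3$.

To see this, take $a^2=T/(8(k+2)^2LH)$. Lemma 1 holds for any $a>0$. The proof of Lemma 2, with $k$ and $k+2$ in place of 3 and 5, gives $|\widehat s_i-s_i|\le(\Delta_i+\rho)/k$. If round $L$ is reached, then $\rho=\Gamma/2$, and $m$ arms have $\widehat s_i\ge\Gamma-3\Gamma/(2k)=2\epsilon\ge2\epsilon_L$. So some test succeeds, and the first case of Section 5.3 applies.

**Reinitializing the subroutine.** Suppose that $L$ divides $T$, as is implicit in [4], and that every round begins by pulling each arm once. Each round still has $T/L-K$ index pulls, so the proof is unchanged.

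Suppose further that each round computes its indices from its own samples only, while the test and the fallback use all samples, as the notation of [4] prescribes. Add to $\mathcal E$ the same inequalities for the samples drawn within each round. In the proof of Lemma 2, the number of samples of arm $i$ within round $q$ is still at most $N$, so the argument goes through. The failure bound is multiplied by $L+1$. For $\epsilon\le B/\sqrt2$ we have $L+1\le4\ell$, which gives (1) with $c=16$.

## 7 CONCLUSION

With the two repairs described above, the guarantee for MD-APT-ANY follows from a maximal inequality and a count of the pulls in a single round. The proof also suggests a practical choice: the fallback should rank arms by empirical margin, as the stopping test already does.

## References

[1] William Feller. 1968. *An Introduction to Probability Theory and Its Applications*, Vol. I (3rd ed.). Wiley.

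[2] Daniel Hsu, Sham M. Kakade, and Tong Zhang. 2012. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17. arXiv:1110.2842.

[3] Marc Jourdan, Andrée Delahaye-Duriez, and Clémence Réda. 2026. An Anytime Algorithm for Good Arm Identification. *Journal of Machine Learning Research* 27. arXiv:2310.10359.

[4] Julian Katz-Samuels and Abraham Bagherjeiran. 2019. Feasible Bidding Strategies through Pure-Exploration Bandits.

[5] Julian Katz-Samuels and Clayton Scott. 2018. Feasible Arm Identification. *International Conference on Machine Learning*, PMLR 80, 2535–2543.

[6] Lasse Leskelä and Matvei Zhukov. 2025. Sharp constants relating the sub-Gaussian norm and the sub-Gaussian parameter. arXiv:2507.05928.

[7] Andrea Locatelli, Maurilio Gutzeit, and Alexandra Carpentier. 2016. An optimal algorithm for the Thresholding Bandit Problem. *International Conference on Machine Learning*, 1690–1698.

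[8] Reda Ouhamma, Rémy Degenne, Pierre Gaillard, and Vianney Perchet. 2021. Online Sign Identification: Minimization of the Number of Errors in Thresholding Bandits. *Advances in Neural Information Processing Systems*. arXiv:2110.09133.

[9] Roman Vershynin. 2018. *High-Dimensional Probability: An Introduction with Applications in Data Science*. Cambridge University Press.
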